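# A Sharp Average-Case Lower Bound for Cyclic Dual Coordinate Ascent on Random Separable Quadratic Programs with Many Variables

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Wu, Lu, Deng and Fang solve convex separable quadratic programs with $n$ variables and $m$ quadratic constraints by updating the dual multipliers cyclically. We determine how many updates this method needs on their own random test problems, assuming that the updates are exact, $m$ exceeds an absolute constant and $n\ge m^{36}$. With probability at least $1-n^{-1/2}$, the run started at zero takes $\Theta(m^3\log(n/\epsilon))$ updates to reach a KKT tolerance $\epsilon\le1$, in every fixed order of the constraints. If moreover $m\to\infty$ and $\log m=o(\log(n/\epsilon))$, the number is asymptotic to $\kappa m^3\log(n/\epsilon)$ for an explicit constant $\kappa\approx0.137$. Under the same assumptions, changing the order from one sweep to the next can save a factor of order $m^2$, and no more.

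## 1 Introduction

We study the iteration complexity of a dual method for the problem

$$
\begin{aligned}
\min_{y\in[-1,1]^n}\ & f(y)=\sum_{j=1}^n(\delta_jy_j^2+\alpha_jy_j)\\
\text{s.t. }\ & g_i(y)=\sum_{j=1}^n(\theta_i^jy_j^2+\beta_i^jy_j)+\sigma_i\le0,\qquad i=1,\dots,m.
\end{aligned}\tag{SQPQC}
$$

For $\lambda\ge0$, let $L(\lambda)$ be the minimum of $f+\sum_i\lambda_ig_i$ over the box, and let $y^*(\lambda)$ be the minimizer. The Main Algorithm of Li, Wu, Lu, Deng and Fang [3] starts from $\lambda=0$. Each *step* maximizes $L$ over one multiplier by solving a problem with a single quadratic constraint. As in their convergence theorem, we take the steps to be exact, and we break ties by choosing the smallest maximizer.

A *sweep* consists of $m$ steps that update every multiplier once. The *cyclic rule* of [3] uses the same order in all sweeps. We write $N(\epsilon)$ for the number of steps until

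$$
g_i(y^*(\lambda))\le\epsilon\quad\text{and}\quad|\lambda_ig_i(y^*(\lambda))|\le\epsilon,\qquad i=1,\dots,m.\tag{1.1}
$$

This is the criterion of [3, Proposition 3.1]. (The pseudocode there joins the two tests by "or", which would accept the first iterate.) All our results are proved under two assumptions:

- **Assumption 1:** The data come from the generator of [3, Sect. 4]. That is, $\delta_j\sim U[0,1]$, $\alpha_j\sim U[-5,-2]$, $\theta_i^j\sim U[0,2]$, $\beta_i^j\sim U[0,5]$, $y^0_j\sim U[-1,1]$ and $u_i\sim U[0,1]$ are independent, and $\sigma_i$ is defined by $g_i(y^0)=-u_i$.
- **Assumption 2:** $m\ge m_0$, $n\ge m^{36}$ and $0<\epsilon\le1$, where $m_0$ is a sufficiently large absolute constant.

Assumption 2 is a strong form of the regime for which the method was designed, with far more variables than constraints. The exponent has not been optimized.

Li et al. [3] proved convergence without a rate, and observed that the method deteriorates as $m$ grows. For linear constraints, Luo and Tseng [7] proved linear convergence with an instance-dependent factor. The work closest to ours is that of Sun and Ye [9]. They showed that cyclic coordinate descent can be slower than the randomized version by a factor of order $m^2$, using quadratics with Hessian $(1-c)I+c\mathbf 1\mathbf 1^T$. Their quadratic is chosen to fit the starting point, and they reported much smaller gaps in experiments with random matrices. Lee and Wright [2, 10] proved that random reshuffling removes the slowdown on this family and on certain perturbations of it. Recently, X. Li and Sun [4] showed that reshuffled coordinate gradient steps match independent sampling on all unconstrained smooth strongly convex problems. We know of no earlier proof of the $m^2$ gap for random data not designed to produce it, or of a leading constant for a nonquadratic run from its prescribed start.

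We prove that, with probability at least $1-n^{-1/2}$, every sequence of sweeps satisfies

$$
C^{-1}m\log(n/\epsilon)\le N(\epsilon)\le Cm^3\log(n/\epsilon)
$$

for an absolute constant $C$. Reshuffling attains the lower order, as [2, 4] suggest. Our main result is that the cyclic rule attains the upper order, and that

$$
N(\epsilon)\sim\kappa\,m^3\log(n/\epsilon),\qquad\kappa\approx0.137,
$$

when $m\to\infty$ and $\log m=o(\log(n/\epsilon))$.

The Hessian of $-L/n$ at its minimizer turns out to be close to a multiple of a Sun–Ye matrix. This alone does not give the result. The local modes decay at rates between $m^{-3}$ and $m^{-1}$ per step, and the run first crosses a region where $L$ is far from quadratic and the constraints $\lambda\ge0$ matter. One has to show that the slowest mode survives this passage. We do so by proving that the steps become averaging operations, and that averaging forces the multipliers above their common limiting level into a single arc of the cycle.

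Sect. 2 describes the dual function of a random instance. Sect. 3 treats arbitrary sweeps, and Sect. 4 proves the sharp bound for the cyclic rule. Sect. 5 compares it with the experiments of [3], and Sect. 6 concludes.

## 2 The dual function of a random instance

The symbols $C$, $O$, $\lesssim$ and $\asymp$ involve absolute constants only. We put

$$
S(\lambda)=\mathbf 1^T\lambda,\qquad\Omega=\{\lambda\ge0:\tfrac14\le S(\lambda)\le4\},\qquad\|v\|_*^2=\|v\|^2+(\mathbf 1^Tv)^2,
$$

where $\|\cdot\|$ is the Euclidean norm. The unit vectors are $e_1,\dots,e_m$.

### 2.1 Known results

The function $L$ is concave and continuously differentiable, with $\partial L/\partial\lambda_i=g_i(y^*(\lambda))$ and

$$
y_j^*(\lambda)=\max\Big\{-1,\min\Big\{1,-\frac{\alpha_j+\sum_i\lambda_i\beta_i^j}{2q_j(\lambda)}\Big\}\Big\},\qquad q_j(\lambda)=\delta_j+\sum_i\lambda_i\theta_i^j;\tag{2.1}
$$

see [3, 6]. We also use two facts from probability. A nonzero linear combination of independent uniform variables has a log-concave density that is symmetric about its mean. A log-concave density on the line is bounded by the reciprocal of its standard deviation [5, Lemma 5.5].

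### 2.2 The mean dual function

Let $\delta,\alpha,\theta_i,\beta_i$ be the random coefficients of one variable, and define

$$
\bar\Phi(\lambda)=\mathbb E\min_{|y|\le1}\Big\{\delta y^2+\alpha y+\sum_i\lambda_i(\theta_iy^2+\beta_iy)\Big\}-\frac{S(\lambda)}3 .
$$

This is $\mathbb EL(\lambda)/n$ up to the contribution of the $u_i$. It is concave and invariant under permutations of the multipliers. Write $\bar G=\nabla\bar\Phi$ and $H=-\nabla^2\bar\Phi$.

The variable $a_i(y)=\beta_i+2\theta_iy$ has mean $\mu(y)=\frac52+2y$ and variance $\nu(y)=\frac{25}{12}+\frac43y^2$. Put $Z(y)=2\delta y+\lambda^Ta(y)$. The minimizer in the definition of $\bar\Phi$ exceeds $y\in(-1,1)$ exactly when $\alpha+Z(y)<0$. Hence

$$
\bar G_i=-\frac{11}6+\int_{-1}^1\mathbb E\big[a_i1_{\{\alpha+Z<0\}}\big]dy,\qquad
H_{ik}=\int_{-1}^1\mathbb E\big[a_ia_k\,p_y(\lambda^Ta)\big]dy,\tag{2.2}
$$

where $p_y(w)=\frac13\mathbb P(2\le2\delta y+w\le5)$.

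**Proposition 2.1.** *For $\lambda,\lambda'\in\Omega$ the following hold.*

*(a) $v^TH(\lambda)v\asymp\|v\|_*^2$ for all $v$.*

*(b) $|H_{ik}(\lambda)-H_{ik}(\lambda')|\lesssim\|\lambda-\lambda'\|_*^{1/2}$.*

*(c) If $i\ne k$ and $\lambda_i=\lambda_k=0$, then $H_{ii}(\lambda)=H_{kk}(\lambda)$ and $H_{ik}(\lambda)\gtrsim1$.*

*Proof.* The mean $\mathbb EZ(y)=y+S\mu(y)$ is at most $1$ at $y=-1$, is at least $17/8$ at $y=1$, and has slope at most $9$. It therefore lies in $[2,17/8]$ on an interval of length at least $1/72$. The variable $Z-\mathbb EZ$ is symmetric, unimodal and bounded by $19$. So on that interval

$$
\mathbb P(2\le Z(y)\le5)\ge1/19.\tag{2.3}
$$

In case (c) we have $H_{ik}=\frac13\int\mu^2\,\mathbb P(2\le Z\le5)\,dy$ and $\mu\ge\frac12$. Thus (c) follows from (2.3) and symmetry.

For (a), let $v\neq0$ and $X=v^Ta(y)$. Then $w^2:=\mathbb EX^2=\mu^2(\mathbf 1^Tv)^2+\nu\|v\|^2\asymp\|v\|_*^2$, which gives the upper bound. Let $\rho=1/76$. We have $\mathbb P(|X|\le\rho^2w)\le2\rho$. This follows from the density bound if the standard deviation of $X$ is at least $\rho w$, and from Chebyshev's inequality otherwise. Together with (2.3), it gives $\mathbb E[X^21_{\{2\le Z\le5\}}]\ge\rho^4w^2/38$ on the interval above. This proves the lower bound.

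Finally, $|p_y(w)-p_y(w')|\le\min\{1,|w-w'|/|y|\}\le|w-w'|^{1/2}|y|^{-1/2}$. Since $\mathbb E|(\lambda-\lambda')^Ta|\lesssim\|\lambda-\lambda'\|_*$, Jensen's inequality gives (b). ∎

**Proposition 2.2.** *The function $\bar\Phi$ has a unique maximizer $\bar\lambda=(s_m/m)\mathbf 1$, with $0.3<s_m<4$. As $m\to\infty$, $s_m$ tends to the unique zero $s\in[\frac14,4]$ of*

$$
\varphi(S)=-\frac{11}6+\int_{-1}^1\mu(y)\,\mathbb P(\alpha+2\delta y+S\mu(y)<0)\,dy,
$$

*and*

$$
\bar c:=\frac{H_{12}(\bar\lambda)}{H_{11}(\bar\lambda)}\ \longrightarrow\ c:=\frac{\int_{-1}^1\mu^2\,p_y(s\mu)\,dy}{\int_{-1}^1(\mu^2+\nu)\,p_y(s\mu)\,dy}\in(0,1).
$$

*Proof.* Testing $y=\pm1$ gives $\bar\Phi\le\min\{-3+19S/6,\ 4-11S/6\}$. Also $\mathbb E|\alpha+\beta_1|=8/5$. Hence

$$
\bar\Phi(e_k)\ge-\tfrac{29}{15},\qquad\bar\Phi(\lambda)\le-2.05\ \text{ if }S(\lambda)\notin(0.3,4).\tag{2.4}
$$

So a maximizer exists and has $0.3<S<4$. It is unique by Proposition 2.1(a), and therefore symmetric.

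The functions $S\mapsto\bar G_1((S/m)\mathbf 1)$ vanish at $s_m$, and their slopes on $[\frac14,4]$ lie between two negative constants. They converge to $\varphi$ by the law of large numbers, so $s_m\to s$. The limit of $\bar c$ follows in the same way from (2.2). It lies in $(0,1)$ because $\nu>0$ and, by (2.3), $\int p_y(s\mu)\,dy>0$. ∎

We define

$$
\kappa=\frac{c^2}{2\pi^2(1-c)}.
$$

For $S\in[10/9,4]$ and $w=\frac72-\frac52S$, the function $\varphi$ has the closed form

$$
\varphi(S)=\frac{w^2+3/4}{4S(S+1)}+\frac54w\log\Big(1+\frac1S\Big)-\frac13 .
$$

This gives $s\approx1.26$, $c\approx0.777$ and $\kappa\approx0.137$. The proofs do not use these decimals.

### 2.3 The deviation from the mean

Put $\Phi=L/n$ and $G=\nabla\Phi$, and fix

$$
\eta=m^{-17},\qquad\Gamma_0=m^{-16},\qquad\omega=m^{-7},\qquad B=\{\lambda:\|\lambda-\bar\lambda\|_1\le\omega\}.
$$

Every point of $B$ has all its coordinates at least $1/(4m)$.

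**Proposition 2.3.** *Under Assumptions 1 and 2, the following hold with probability at least $1-n^{-1/2}$.*

*(a) $|\Phi-\bar\Phi|\le\eta$ and $\|G-\bar G\|_\infty\le\eta$ on $\Omega$.*

*(b) $\|G(\lambda')-G(\lambda)+H(\bar\lambda)(\lambda'-\lambda)\|_\infty\lesssim\omega\|\lambda'-\lambda\|_1$ for all $\lambda,\lambda'\in B$.*

*Proof.* (a) Up to an error $4/n$, each of $\Phi(\lambda)$ and $G_i(\lambda)$ is an average of $n$ independent bounded variables, with mean $\bar\Phi(\lambda)$ and $\bar G_i(\lambda)$ respectively. With probability at least $1-1/n$ all $\delta_j\ge n^{-2}$. In that case all these functions are $O(n^2)$-Lipschitz in the $\ell_1$ norm, by (2.1). Apply Hoeffding's inequality with deviation $\frac12n^{-17/36}\le\eta/2$ on an $n^{-3}$-net of $\Omega$. The failure probability is at most $\exp(Cm\log n-n^{1/18}/C)\le1/n$.

(b) Almost everywhere on a segment with direction $v$, the derivative of $G$ is $-\frac1n\sum_j\hat H^jv$, where

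$$
\hat H^j_{ik}(\lambda)=1_{\{|y_j^*|<1\}}\frac{a_i^j(y_j^*)\,a_k^j(y_j^*)}{2q_j(\lambda)},\qquad a_i^j(y)=\beta_i^j+2\theta_i^jy.
$$

The change of variable $\alpha_j\mapsto y_j^*$ shows that $\mathbb E\hat H^j=H$. On $B$ we have $q_j\ge Q_j:=\frac1{4m}\sum_i\theta_i^j$. Moreover $\mathbb EQ_j^{-4}\lesssim1$, because Jensen's inequality reduces this to an average of five uniform variables.

Let $Z_j$ be the function $Z$ of variable $j$ at $\bar\lambda$. The indicator above is constant on $B$ outside the event $A_j=\{\min_\pm|\alpha_j+Z_j(\pm1)|\le9\omega\}$. Also, $y_j^*$ varies by $O(\omega/Q_j)$ on $B$. Hence, for all $i,k$ and $\lambda\in B$,

$$
|\hat H_{ik}^j(\lambda)-\hat H_{ik}^j(\bar\lambda)|\lesssim W_j:=\omega Q_j^{-2}+Q_j^{-1}1_{A_j}.
$$

Integrating over $\alpha_j$ first gives $\mathbb EW_j\lesssim\omega$. The variables $W_j$ and $\hat H^j_{ik}(\bar\lambda)$ have bounded second moments. By Chebyshev's inequality, all their averages over $j$ are within $\omega$ of their means, except with probability $O(m^2/(n\omega^2))=O(n^{-5/9})$. ∎

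From now on we fix an instance with these two properties. Let $\lambda^*$ maximize $L$, and write

$$
\Gamma(\lambda)=\Phi(\lambda^*)-\Phi(\lambda),\qquad x=\lambda-\lambda^*.
$$

An *iterate* is a point produced by a step. The gap $\Gamma$ does not increase along the iterates.

**Proposition 2.4.** *(a) The point $\lambda^*$ and all iterates satisfy $0.3<S<4$. On $\Omega$, the gap $\Gamma(\lambda)$ differs by at most $2\eta$ from $\bar\Phi(\bar\lambda)-\bar\Phi(\lambda)\asymp\|\lambda-\bar\lambda\|_*^2$. Moreover, $G(\lambda^*)=0$ and $\|\lambda^*-\bar\lambda\|\lesssim\sqrt m\,\eta$.*

*(b) If $\Gamma(\lambda)\le\Gamma_0$, then $\lambda\in B$, $\Gamma(\lambda)\asymp\|x\|_*^2$ and*

$$
G_i(\lambda)=-H_{11}(\bar\lambda)\big[(1-\bar c)x_i+\bar c\,\mathbf 1^Tx\big]+O(\omega\|x\|_1).\tag{2.5}
$$

*(c) Condition (1.1) implies $\Gamma\le m^4(\epsilon/n)^2$, and it is implied by $\Gamma\le m^{-1}(\epsilon/n)^2$.*

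*Proof.* By (2.4), the convex set $\{\Phi\ge-2\}$ contains every $e_k$ and has no point with $S\in\{0.3,4\}$. It contains the first iterate, and hence all iterates and $\lambda^*$. The comparison of the gaps follows from Propositions 2.1(a) and 2.3(a).

Consequently, $\Gamma\le\Gamma_0$ implies $\|\lambda-\bar\lambda\|_1\lesssim m^{-15/2}$, so $\lambda\in B$. In particular $\lambda^*>0$ and $G(\lambda^*)=0$. Then

$$
\|\lambda^*-\bar\lambda\|^2\lesssim\bar G(\lambda^*)^T(\bar\lambda-\lambda^*)\le\sqrt m\,\eta\,\|\lambda^*-\bar\lambda\|.
$$

Proposition 2.3(b) gives (2.5), and integration gives $\Gamma=\frac12x^TH(\bar\lambda)x+O(\omega\|x\|_1^2)\asymp\|x\|_*^2$.

Suppose that (1.1) holds. By concavity, $\Gamma\le G^T(\lambda^*-\lambda)\le(4+m)\epsilon/n\le\Gamma_0$. So $\lambda\in B$, and (1.1) gives $|G_i|\le4m\epsilon/n$. Now $\Gamma\le\|G\|\|x\|\lesssim m^{3/2}(\epsilon/n)\sqrt\Gamma$, which proves the first part of (c). The second part holds because (b) gives $|G_i|\lesssim\sqrt\Gamma$. ∎

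## 3 Dual coordinate ascent with arbitrary sweeps

Consider any step but the first. It changes $\lambda$ to $\lambda'=\lambda+he_k$, and we let $i$ be the index updated in the preceding step. If $i=k$, then $h=0$ and all statements below about this step are trivial. So assume $i\ne k$. The optimality conditions of the step give

$$
\bar G_k(\lambda')\le\eta,\qquad\text{and}\qquad\bar G_k(\lambda')\ge-\eta\ \text{ if }\lambda_k'>0.\tag{3.1}
$$

The same holds for $\bar G_i(\lambda)$ and $\lambda_i$.

Let $b$ be the average of $H_{kk}$ over the segment $[\lambda,\lambda']$. Let $d$ be the average of $\frac12(H_{ii}+H_{kk})-H_{ik}$ over the segment from $\lambda$ to the point obtained by exchanging $\lambda_i$ and $\lambda_k$. By Proposition 2.1(a), $b\asymp d\asymp1$. The exchange also swaps $\bar G_i$ and $\bar G_k$, so $\bar G_k(\lambda)-\bar G_i(\lambda)=d(\lambda_i-\lambda_k)$. Since $\bar G_k(\lambda')=\bar G_k(\lambda)-bh$, we obtain the basic identity

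$$
bh=d(\lambda_i-\lambda_k)+\bar G_i(\lambda)-\bar G_k(\lambda').\tag{3.2}
$$

Thus a step tends to move its multiplier toward the one updated just before.

**Proposition 3.1.** *(a) $|\lambda_i-\lambda_k|\lesssim|h|+\eta$ and $h^2\lesssim\Gamma(\lambda)-\Gamma(\lambda')+\eta^2$.*

*(b) $\lambda_k'\le\lambda_k+(d/b)\lambda_i+O(\eta)$. There is an absolute constant $r<1$ such that $d/b\le r$ in all but $O(1)$ steps of each sweep.*

*(c) If $\Gamma(\lambda)\le\Gamma_0$, then $h^2\lesssim\Gamma(\lambda)-\Gamma(\lambda')$ and*

$$
x_k'=(1-\bar c)x_i+\bar cx_k+O(\omega\|x\|_1).\tag{3.3}
$$

*Proof.* (a) If $\lambda_i>\lambda_k$, then $\lambda_i>0$, and (3.1) and (3.2) give $bh\ge d(\lambda_i-\lambda_k)-2\eta$. If $\lambda_k'>0$, they give

$$
bh\le d(\lambda_i-\lambda_k)+2\eta.\tag{3.4}
$$

If $\lambda_i\le\lambda_k$ and $\lambda_k'=0$, then $|h|\ge|\lambda_i-\lambda_k|$. These cases prove the first bound. At distance $u$ before the end of the step, the slope of $\Phi$ in the direction of motion is at least $u/C-2\eta$. Integration gives the second bound.

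(b) The inequality follows from (3.4), and is trivial if $\lambda_k'=0$. Suppose that $\lambda_i,\lambda_k\le\epsilon_0$ for a small constant $\epsilon_0$. Then $\lambda_k'\lesssim\epsilon_0+\eta$. Both segments therefore lie within $O(\epsilon_0+\eta)$ of the point $\lambda^\circ\in\Omega$ obtained by setting $\lambda_i=\lambda_k=0$. By Proposition 2.1,

$$
d/b=1-H_{ik}(\lambda^\circ)/H_{kk}(\lambda^\circ)+O(\sqrt{\epsilon_0+\eta})\le r<1 .
$$

Except in the first step of a sweep, $\lambda_k$ is a coordinate of the sweep's initial point and $\lambda_i$ is a coordinate of its final point. Each of these two points has at most $4/\epsilon_0$ coordinates above $\epsilon_0$.

(c) Here $\lambda,\lambda'\in B$, so $G_i(\lambda)=G_k(\lambda')=0$. Proposition 2.3(b) gives the bound on $h^2$, and hence $|h|\lesssim\|x\|_1$. Subtracting the two corresponding equations (2.5) gives (3.3). ∎

We next relate the progress of a sweep to the spread of the multipliers. For a vector $v$ and a permutation $\pi$, put

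$$
V(v)=\sum_i\big(v_i-\mathbf 1^Tv/m\big)^2,\qquad E_\pi(v)=\sum_{l<m}\big(v_{\pi(l+1)}-v_{\pi(l)}\big)^2.
$$

For a sweep from $\lambda^-$ to $\lambda^+$, write $\Gamma^\pm=\Gamma(\lambda^\pm)$ and $D=\Gamma^--\Gamma^+$.

**Proposition 3.2.** *(a) If $\lambda\in\Omega$ and $|\bar G_i(\lambda)|\le\eta$ for some $i$, then $\Gamma(\lambda)\lesssim V(\lambda)+\eta$. If $\lambda$ is an iterate with $\Gamma(\lambda)\le\Gamma_0$, then $\Gamma(\lambda)\lesssim V(x)$.*

*(b) Consider any sweep but the first, with order $\pi$. Let $v=\lambda^-$ if $\Gamma^->\Gamma_0$, and $v=\lambda^--\lambda^*$ otherwise. Then*

$$
E_\pi(v)\lesssim D+m^{-12}\Gamma^-,\qquad\Gamma^-\lesssim V(v)+D.\tag{3.5}
$$

*Proof.* (a) Let $\lambda^\circ=(S(\lambda)/m)\mathbf 1$. The vector $\bar G(\lambda^\circ)$ is parallel to $\mathbf 1$. Hence Proposition 2.1(a) gives

$$
\bar\Phi(\lambda^\circ)-\bar\Phi(\lambda)\lesssim V(\lambda),\qquad|\bar G_i(\lambda^\circ)|\lesssim\eta+\sqrt{V(\lambda)}.
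$$

The function $S\mapsto\bar\Phi((S/m)\mathbf 1)$ is uniformly strongly concave, so $\bar\Phi(\bar\lambda)-\bar\Phi(\lambda^\circ)\lesssim\bar G_i(\lambda^\circ)^2$. This proves the first claim.

For the second, (2.5) at the last updated index gives $|\mathbf 1^Tx|\lesssim\sqrt{V(x)}+\omega\|x\|_1$. Therefore $\|x\|_*^2\lesssim V(x)$.

(b) Let $h_l$ be the change made in step $l$ of the sweep. Put $\xi=\eta$ if $\Gamma^->\Gamma_0$, and $\xi=\omega\sqrt{m\Gamma^-}$ otherwise. Proposition 3.1(a),(c) gives

$$
|v_{\pi(l+1)}-v_{\pi(l)}|\lesssim|h_l|+|h_{l+1}|+\xi,\qquad\sum_lh_l^2\lesssim D+m\xi^2.
$$

Since $m\xi^2\le m^{-12}\Gamma^-$, the first inequality in (3.5) follows.

If $\Gamma^-\le\Gamma_0$, the second inequality is contained in (a). Otherwise, some step of the sweep produces a positive multiplier, because $S(\lambda^+)>0$. Applying (a) to the resulting iterate gives $\Gamma^+\lesssim V(\lambda^-)+\sum_lh_l^2+\eta$. It remains to use $\eta\le\Gamma^-/m$. ∎

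The next result shows that, after a bounded number of sweeps, every step is an averaging operation. At that time the multipliers are still far from equal.

**Proposition 3.3.** *For each $0<\epsilon_1\le\frac12\min\{c,1-c\}$ there is an integer $\ell$, depending only on $\epsilon_1$, such that the following hold for all sufficiently large $m$.*

*(a) Every step $t$ after sweep $\ell$ satisfies*

$$
\lambda_k'=(1-c_t)\lambda_i+c_t\lambda_k+O(\eta),\qquad|c_t-c|\le\epsilon_1.\tag{3.6}
$$

*(b) At the end of sweep $\ell$, some multiplier is at least $C^{-\ell}$.*

*(c) Every later sweep satisfies $\Gamma^+\gtrsim\Gamma^-$.*

*Proof.* (a) Fix a small $\epsilon_2>0$, and consider a sweep other than the first with $\Gamma^->\epsilon_2$. Let $M=\max_i\lambda_i^-$. Since $V(\lambda^-)\le4M$, (3.5) gives $D\gtrsim\epsilon_2$ or $M\gtrsim\epsilon_2$.

In the second case, fewer than $8/M<m$ multipliers exceed $M/2$. Along $\pi$, the value therefore drops by at least $M/2$ within $8/M$ positions of the maximum. The Cauchy–Schwarz inequality gives $E_\pi(\lambda^-)\ge M^3/32$. So $D\gtrsim\epsilon_2^3$ in both cases. As $\Gamma\lesssim1$ on $\Omega$, we reach $\Gamma\le\epsilon_2$ within $O(\epsilon_2^{-3})$ sweeps.

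From then on, the segments defining $b$ and $d$ lie within $O(\sqrt{\epsilon_2})$ of $\bar\lambda$ in the norm $\|\cdot\|_*$. Hence $c_t:=1-d/b=\bar c+O(\epsilon_2^{1/4})$. This is within $\epsilon_1$ of $c$ if $\epsilon_2$ is small and $m$ is large.

It remains to deal with multipliers that are set to zero. If $\lambda_k'=0$, then (3.2) gives

$$
\bar G_k(\lambda')=\bar G_i(\lambda)+d\lambda_i+(b-d)\lambda_k\ge\bar G_i(\lambda).
$$

One more sweep contains a step with $\lambda_k'>0$. By (3.1) and induction, $|\bar G_k(\lambda')|\le\eta$ in that step and in all later ones. Now (3.2) gives (3.6).

(b) Take square roots in Proposition 3.1(b) and sum over a sweep. For its first step and its $O(1)$ exceptional steps, use $\lambda_k'<4$ instead. We obtain

$$
(1-\sqrt r)\sum_i\sqrt{\lambda_i^+}\le\sum_i\sqrt{\lambda_i^-}+O(1).
$$

Since the run starts at zero, $\sum_i\sqrt{\lambda_i}\le C^\ell$ after $\ell$ sweeps. The claim follows from $0.3<S\le\max_i\sqrt{\lambda_i}\cdot\sum_i\sqrt{\lambda_i}$.

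(c) Suppose that $\Gamma^->\Gamma_0$, and put $w^\pm=\lambda^\pm-\bar\lambda$. For each step of the sweep except the first, (3.6) gives $|w_k^-|\lesssim|w_k^+|+|w_i^+|+\eta$. In the first step, either $w_k^-=w_k^+$, or the same bound holds with $w_i^-$ in place of $w_i^+$. In the latter case $i$ is updated later in the sweep, so $w_i^-$ has already been bounded. Thus $\|w^-\|^2\lesssim\|w^+\|^2+m\eta^2$.

By the proof of (a), Proposition 3.2(a) applies to $\lambda^-$. Hence $\Gamma^-\lesssim\|w^-\|^2+\eta\lesssim\Gamma^++\eta$, and $\eta\le\Gamma^-/m$. If $\Gamma^-\le\Gamma_0$, the same argument applies to $x$, with (3.3) in place of (3.6). ∎

**Theorem 3.4.** *Under Assumptions 1 and 2, with probability at least $1-n^{-1/2}$, every sequence of sweeps satisfies*

$$
m\log(n/\epsilon)\lesssim N(\epsilon)\lesssim m^3\log(n/\epsilon)
$$

*for all $\epsilon\in(0,1]$. The orders may depend on the instance in any way. If they are independent uniformly random permutations, the expectation of $N(\epsilon)$ over the orders is $O(m\log(n/\epsilon))$.*

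*Proof.* We have $V\le m^2E_\pi$, so (3.5) gives

$$
\Gamma^+\le\big(1-1/(Cm^2)\big)\Gamma^-.\tag{3.7}
$$

With Proposition 2.4(c), this proves the upper bound.

For random $\pi$, the mean of $E_\pi(v)$ is $2V(v)$. So the expected gap contracts by a constant factor in each sweep. Markov's inequality, summed over the sweeps, gives the last claim.

For the lower bound, apply Proposition 3.3 with a fixed $\epsilon_1$. By (b) and Proposition 2.4(a), $\Gamma\gtrsim1$ after sweep $\ell$. By (c), each later sweep reduces $\Gamma$ by at most a constant factor. The run cannot stop before $\Gamma\le m^4(\epsilon/n)^2\le\epsilon/n$. ∎

## 4 Dual coordinate ascent with the cyclic rule

The properties in Proposition 2.3 are invariant under relabeling. We may therefore assume that every sweep uses the order $1,\dots,m$. An *arc* is a set of cyclically consecutive indices, possibly empty or complete. We use the following observation:

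> If an entry of a vector is replaced by a convex combination of itself and its cyclic predecessor, and the entries above a given level formed an arc, then they still do.

Indeed, the entry either stays on its side of the level or joins the side of its predecessor. This is the simplest case of the classical principle that such systems create no sign changes; see Mallet-Paret and Smith [8].

The observation cannot be applied from the start, because (3.6) is not available in the first $\ell$ sweeps. We show that any irregularity they leave disappears within $O(\log m)$ further sweeps.

Let $\lambda^t$ be the iterate after step $t$, and let $x^t=\lambda^t-\lambda^*$. Let $t_0$ be the first multiple of $m$ with $\Gamma(\lambda^{t_0})\le\Gamma_0$.

**Proposition 4.1.** *We have $t_0\lesssim m^3\log m$ and $\|x^{t_0}\|_1\gtrsim m^{-8}$. There is a vector $\tilde x$ whose positive entries form an arc and which satisfies $\|x^{t_0}-\tilde x\|_\infty\lesssim m^{-14}\log m$.*

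*Proof.* The bound on $t_0$ follows from (3.7). We shall choose a small absolute constant $\gamma$, and then $\epsilon_1$ much smaller than $\gamma^2$. Let $\ell$ be given by Proposition 3.3. The constant $r$ does not depend on these choices.

*Step 1: localization.* Iterating Proposition 3.1(b) along a sweep gives

$$
\lambda_j^+\lesssim r^j+\sum_{l\le j}r^{j-l}(\lambda_l^-+\eta).
$$

By induction, the point $\hat\lambda$ reached after sweep $\ell$ satisfies $\hat\lambda_j\le C^\ell(r^{j/2}+\eta)$. Put

$$
J=\Big\lceil\frac{34\log m}{\log(1/r)}\Big\rceil,\qquad R=\lceil J/\gamma\rceil .
$$

Then $\hat\lambda_j\le2C^\ell\eta$ for $j>J$. The multiplier in Proposition 3.3(b) therefore has index at most $J$.

*Step 2: a comparison vector.* Start from $\tilde\lambda=\sum_{l\le J}\hat\lambda_le_l$. For the next $R$ sweeps, update $\tilde\lambda$ by (3.6), using the coefficients $c_t$ of the actual run and no error term. During these sweeps, use $0$ as the predecessor of entry $1$. By linearity the result is $\sum_{l\le J}\hat\lambda_lK_l$, where $K_l$ is the result of starting from $e_l$.

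The vector $K_l$ vanishes before position $l$. Its entry at $l+j$ is a sum over $\binom{R+j-1}{j}$ lattice paths. Each path contributes a product of $R$ factors $c_t$ and $j$ factors $1-c_t$. Stirling's formula gives

$$
\log K_l(l+j)=-R\,I(j/R)+O\big(\epsilon_1(R+j)+\log(R+j)\big),\tag{4.1}
$$

where

$$
I(u)=u\log\frac u{1-c}-(1+u)\log(1+u)-\log c,
$$

and the implied constant is independent of $\gamma$ and $\epsilon_1$.

The same path count shows that $\tilde\lambda_m\le4(m+R)^R(1-c/2)^{m-J}\le\eta$ throughout these sweeps. Using $0$ in its place thus causes an error of at most $\eta$. Averaging does not increase the maximum norm, so each step increases $\|\lambda-\tilde\lambda\|_\infty$ by at most $O(\eta)$.

*Step 3: formation of the arc.* We have $I''(u)=1/(u(1+u))$, and $I$ and $I'$ vanish at $\bar u=(1-c)/c$. Hence, for small $\gamma$,

$$
I(u)\lesssim\gamma^2\ \text{ if }|u-\bar u|\le3\gamma,\qquad I(u)\gtrsim\gamma^2(1+u)\ \text{ if }|u-\bar u|\ge\gamma.
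$$

Let $\Lambda$ be the interval of positions within $2\gamma R$ of $\bar uR$, and recall that $l\le J\le\gamma R$. On $\Lambda$, (4.1) gives $\log K_l\ge-C\gamma\log m-O(\log R)$. We fix $\gamma$ so that this is at least $-\frac14\log m$ for large $m$. By Proposition 3.3(b),

$$
\tilde\lambda_j\ge m^{-1/2}>s_m/m\qquad(j\in\Lambda).\tag{4.2}
$$

Outside $\Lambda$, (4.1) gives $\log K_l\le-\gamma^2R/C$ if $\epsilon_1$ is small. At position $l+\lfloor\bar uR\rfloor$, it gives $\log K_l\ge-O(\epsilon_1R+\log R)$. We can thus fix $\epsilon_1$ so that each $K_l$ attains its maximum in $\Lambda$.

Apply the observation with a dummy entry $0$ at position $0$. It shows that every superlevel set of $K_l$ is an interval. Hence each $K_l$ is nondecreasing up to the left end of $\Lambda$ and nonincreasing from its right end. The same is true of $\tilde\lambda$. Together with (4.2), this shows that $\{j:\tilde\lambda_j>s_m/m\}$ is an interval.

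*Step 4: persistence.* At this time (4.2) implies $\Gamma\gtrsim1/m$, so $t_0$ has not yet been reached. Continue to update $\tilde\lambda$ by (3.6) without error, now with cyclic predecessors. By the observation, the positive entries of $\tilde x=\tilde\lambda-\bar\lambda$ form an arc at time $t_0$. Moreover,

$$
\|x^{t_0}-\tilde x\|_\infty\lesssim(C^\ell+t_0+\sqrt m)\,\eta\lesssim m^{-14}\log m.
$$

Finally, Proposition 3.3(c) gives $\Gamma(\lambda^{t_0})\gtrsim\Gamma_0$, and so $\|x^{t_0}\|_1\gtrsim m^{-8}$. ∎

Under the cyclic rule, (3.3) is a perturbed linear recurrence with characteristic polynomial

$$
\chi(z)=z^m-(1-\bar c)z^{m-1}-\bar c .
$$

Put

$$
\tau_m=\frac{\bar c^{\,2}m^3}{2\pi^2(1-\bar c)},\qquad P_v(z)=\sum_{k=1}^mv_kz^k\quad(v\in\mathbb R^m).
$$

Part (a) of the next result is a version of the eigenvalue computation of Sun and Ye [9]. Part (c) shows that an arc forces a component along the slowest mode. Its polygon is of the kind used by Dmitriev and Dynkin [1] for stochastic matrices.

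**Proposition 4.2.** *(a) The roots of $\chi$ include $1$ and a conjugate pair $\zeta,\bar\zeta$ with $-\log|\zeta|=(1+O(1/m))/\tau_m$. All other roots have modulus at most $|\zeta|^3$.*

*(b) $\|v\|_\infty\lesssim\max_{\chi(z)=0}|P_v(z)|$.*

*(c) If the positive entries of $v$ form an arc, then $\|v\|_1\lesssim m^2\big(|P_v(1)|+|P_v(\zeta)|\big)$.*

*Proof.* (a) A root satisfies $|z|\le1$ and $z^{m-1}(z-1+\bar c)=\bar c$. Hence $|z|^{m-1}\ge\bar c/2$, and $z=e^w$ with $\operatorname{Re}w=O(1/m)$. The equation becomes

$$
mw+\psi(w)=2\pi\mathrm ij\quad(j\in\mathbb Z),\qquad\psi(w)=\operatorname{Log}\frac{1-(1-\bar c)e^{-w}}{\bar c}.\tag{4.3}
$$

On a fixed half-plane $\operatorname{Re}w\ge-\rho_0$ with small $\rho_0>0$, the function $\psi$ is bounded, Lipschitz and $2\pi\mathrm i$-periodic, and $\psi(0)=0$. By the contraction principle, (4.3) has exactly one solution $w_j$ there, and $w_j=(2\pi\mathrm ij/m)(1+O(1/m))$. The roots are $e^{w_j}$ for $-m/2<j\le m/2$.

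Write $w_j=-\rho_j+\mathrm i\phi_j$. Taking moduli in $z^{m-1}(z-1+\bar c)=\bar c$ gives

$$
2m\rho_j\,(1+O(1/m))=\log\Big(1+\frac{2(1-\bar c)}{\bar c^{\,2}}(1-\cos\phi_j)\Big).
$$

Thus $\rho_1=(1+O(1/m))/\tau_m$, and $\rho_j\ge3\rho_1$ for $2\le|j|\le m/2$. Take $\zeta=e^{w_1}$.

(b) At a root, $|\chi'(z)|=|z|^{m-2}|mz-(1-\bar c)(m-1)|\gtrsim m$. In particular, the roots are simple. The coefficients of $\chi(X)/(X-z)$ have modulus at most $2$. Lagrange interpolation of $P_v(X)/X$ at the $m$ roots gives the claim.

(c) If the arc is empty or complete, then $\|v\|_1=|P_v(1)|$. Otherwise, consider the polygon with vertices $\zeta,\zeta^2,\dots,\zeta^m$. Its edge vectors are $\zeta^k(\zeta-1)$ for $k<m$ and, because $\chi(\zeta)=0$,

$$
\zeta-\zeta^m=\zeta^m(\zeta-1)/\bar c .
$$

All edges have length $\asymp1/m$. The polygon turns $m-1$ times by $\phi_1$ and once by $2\pi-(m-1)\phi_1$. By (4.3), the last angle equals $\phi_1/\bar c+O(m^{-2})$. So all exterior angles are positive and of order $1/m$, and their sum is $2\pi$. The polygon is therefore convex.

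Draw the line through the midpoints of the two edges joining the arc to its complement. Seen from either midpoint, the other lies in the sector spanned by the midpoints of the two adjacent edges. The line thus meets both edges at an angle whose sine is $\gtrsim1/m$. The endpoints of these edges have distance $\gtrsim m^{-2}$ from the line, and by convexity so do all other vertices.

The signed distance to the line has the form $b_0+\operatorname{Re}(b_1z)$ with $|b_0|,|b_1|\le1$. Choose its sign to be positive on the arc. Then

$$
m^{-2}\|v\|_1\lesssim\sum_kv_k\big(b_0+\operatorname{Re}(b_1\zeta^k)\big)=b_0P_v(1)+\operatorname{Re}\big(b_1P_v(\zeta)\big).\qquad∎
$$

We can now prove the main result.

**Theorem 4.3.** *Under Assumptions 1 and 2, the following holds with probability at least $1-n^{-1/2}$. For every fixed order of the constraints and every $\epsilon\in(0,1]$, the cyclic rule started at $\lambda=0$ satisfies*

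$$
N(\epsilon)\ge\frac\kappa2\,m^3\log\frac n\epsilon
\qquad\text{and}\qquad
N(\epsilon)=\Big(1+O\Big(\frac1m\Big)\Big)\tau_m\log\frac n\epsilon+O(m^3\log m).
$$

*Moreover, $\tau_m/m^3\to\kappa$. Hence $N(\epsilon)\sim\kappa m^3\log(n/\epsilon)$ if $m\to\infty$ and $\log m=o(\log(n/\epsilon))$.*

*Proof.* Let $X_t$ be the entry of $x^t$ that was updated in step $t$. For $t\ge t_0$, the entries of $x^t$ are $X_{t-m+1},\dots,X_t$, and (3.3) reads

$$
X_{t+1}=(1-\bar c)X_t+\bar cX_{t+1-m}+O(\omega\|x^t\|_1).
$$

For each root $z$ of $\chi$, put

$$
F_z(t)=\sum_{k=1}^{m-1}X_{t-k}z^k+\frac{X_t}{\bar c}z^m.
$$

Substitute the recurrence and use $\chi(z)=0$. For $z=1$, use also (2.5) at the last updated index. We obtain

$$
F_z(t+1)=zF_z(t)+O(\omega\|x^t\|_1),\qquad F_1(t)=O(\omega\|x^t\|_1).\tag{4.4}
$$

Let $U_t=|F_\zeta(t)|$, and let $U_t'$ be the maximum of $|F_z(t)|$ over the roots other than $1,\zeta,\bar\zeta$. Proposition 4.2(b) and (4.4) give

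$$
U_t+U_t'\lesssim\|x^t\|_1\lesssim m(U_t+U_t').\tag{4.5}
$$

The coefficients of $F_z(t)$ list the entries of $x^t$ in reverse cyclic order, with one entry multiplied by a positive number. These operations preserve arcs. Applying Proposition 4.2(c) to the vector $\tilde x$ of Proposition 4.1 therefore gives

$$
\|x^{t_0}\|_1\lesssim m^2\big(U_{t_0}+\omega\|x^{t_0}\|_1+m^{-13}\log m\big).
$$

Since $\|x^{t_0}\|_1\gtrsim m^{-8}$, the last two terms can be absorbed. Hence

$$
U_{t_0}\gtrsim m^{-10},\qquad U'_{t_0}\le C_1m^2U_{t_0}
$$

for an absolute constant $C_1$.

Suppose that $U_t'\le C_1m^2U_t$. By (4.5), the errors in (4.4) are $O(m^{-4}U_t)$. Thus

$$
U_{t+1}=\big(|\zeta|+O(m^{-4})\big)U_t,\qquad U_{t+1}'\le\big(C_1m^2|\zeta|^3+O(m^{-4})\big)U_t.
$$

As $|\zeta|-|\zeta|^3\asymp m^{-3}$, it follows that $U_{t+1}'\le C_1m^2U_{t+1}$. By induction,

$$
\log\frac{U_{t_0}}{U_t}=\big(1+O(1/m)\big)\frac{t-t_0}{\tau_m}\qquad\text{for all }t\ge t_0.\tag{4.6}
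$$

By (4.5) and Proposition 2.4(b), $\log\Gamma(\lambda^t)=2\log U_t+O(\log m)$. Also $\log U_{t_0}=O(\log m)$ and $t_0\lesssim m^3\log m$. The run does not stop before $t_0$, because $\Gamma(\lambda^{t_0})\gtrsim\Gamma_0$. The formula for $N(\epsilon)$ now follows from (4.6) and Proposition 2.4(c). The limit of $\tau_m/m^3$ follows from Proposition 2.2.

Finally, at $t=N(\epsilon)$ we have $U_t\lesssim\sqrt{m\Gamma}\le m^{5/2}\epsilon/n$. Since $n\ge m^{36}$, this gives $U_{t_0}/U_t\ge(n/\epsilon)^{0.6}$. Then (4.6) yields $N(\epsilon)\ge\frac\kappa2m^3\log(n/\epsilon)$. ∎

## 5 Comparison with the reported experiments

We report no new experiments. The instances tested in [3] have $m\le20$ and $n\le10^6$, so they lie outside Assumption 2 and the comparison is only indicative.

For $m=2$, Table 1 of [3] lists $34$, $37$, $41$ and $44$ iterations for $n=10^3,10^4,10^5,10^6$. This is close to linear in $\log n$. For $n=50000$ and $\epsilon=10^{-6}$, the counts in their Table 2 compare with our asymptotic number of sweeps as follows.

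| $m$ | 5 | 7 | 10 | 15 |
|---|---|---|---|---|
| Iterations reported in [3] | 72 | 101 | 215 | 325 |
| $\kappa m^2\log(n/\epsilon)$ | 84 | 165 | 338 | 760 |

If the reported iterations are sweeps, the two rows agree within a factor of $2.4$. If they are single steps, as in the pseudocode of [3], the asymptotic formula greatly overestimates the cost at these sizes. For $m=20$, seven of their ten instances remained unsolved.

## 6 Conclusion

For the random problems of [3] with $m$ large and $n\ge m^{36}$, exact cyclic dual coordinate ascent needs $\Theta(m^3\log(n/\epsilon))$ single-constraint solves with high probability. Each solve involves all $n$ variables. No sharper analysis and no fixed reordering can lower this order. Among all rules that work in sweeps, the cyclic rule is the slowest up to a constant factor, and the best possible order is $m\log(n/\epsilon)$.

Two questions remain. The first is to find the true range of $m$. The optimal multipliers have size $1/m$ and should fluctuate by about $n^{-1/2}$, which suggests that the cubic law persists until $m$ is close to $\sqrt n$. The second is to prove that the slowest mode also governs the run for every small fixed $m$.
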